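# The Worst-case Error of Super-symmetric Non-negative Tensor Factorization Without Repeated Indices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Super-symmetric non-negative tensor factorization clusters $m$ points by fitting $k$ non-negative rank-one terms to an $n$-way affinity array, ignoring entries with repeated indices. We determine how good a fit can be guaranteed when $n$ is fixed, $m$ is large and all other entries are observed. Up to an additive $o(1)$, uniformly in $k$, the worst-case relative squared error equals the least fraction of $n$-sets left uncovered by $k$ sets of size $n-1$. The lower bound holds for a positive hyper-stochastic array.

For $n=3$ the error therefore follows Razborov's triangle-density curve. It tends to $2/9$ when there are as many parameters as entries, and it reaches zero at $k\sim m^2/4$. For $n=4$, locating the point where it reaches zero is Turán's tetrahedron problem. The same thresholds hold with high probability for arrays with independent entries in $[0,1]$ whose variances are bounded away from zero. We also find the fraction that a small number of terms is guaranteed to explain, up to logarithmic factors, and the largest number of terms that an exact factorization can require.

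## 1. INTRODUCTION

We study how accurately an array of $n$-wise affinities can be represented by $k$ soft clusters. In the model of Shashua, Zass and Hazan [17], the clusters are the columns of a non-negative $m\times k$ matrix $G=[\mathbf g_1,\dots,\mathbf g_k]$. The affinity array is normalized to a hyper-stochastic array $F$ and then approximated by $\sum_r\mathbf g_r^{\otimes n}$. This step is called super-symmetric non-negative tensor factorization (SNTF). Entries with repeated indices are left out of the objective, which makes it quadratic in each entry of $G$.

Accordingly, a *tuple* will mean an $n$-element subset $e$ of $[m]$, and arrays are indexed by tuples. For a vector $\mathbf g$, the array $\mathbf g^{\otimes n}$ has entries $\mathbf g^e=\prod_{i\in e}g_i$. Inner products and norms are sums over tuples, so $\|\cdot\|$ is the order-restricted semi-norm of [17]. For a non-zero $F\ge0$ define

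$$Y(G)=\sum_{r=1}^k\mathbf g_r^{\otimes n},\qquad \mathrm{err}_k(F)=\inf_{G\ge0}\frac{\|F-Y(G)\|^2}{\|F\|^2}.$$

No improvement to the update rule or the initial guess can bring the relative error below $\mathrm{err}_k(F)$. We write $\mathrm{rank}(F)$ for the least $k$ with $F=Y(G)$ for some $G\ge 0$. We call $F$ *hyper-stochastic* if the marginals $\sum_{e\ni i}F_e$ are all equal. Their common value affects neither quantity.

The pairwise case shows the effect of ignoring repeated indices. Take a column with a large value $L$ at point $i$ and the value $F_{ij}/L$ at every other point $j$. It reproduces all affinities of $i$ and contributes $O(L^{-2})$ to the other pairs. The large product $L^2$ falls on the diagonal, where it is not charged. With $k$ such columns the relative error can be brought down to about $(1-k/m)^2$. This looks wasteful, since $G$ has as many parameters as $F$ has entries already at $k\approx m/2$.

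For general $n$, one column can reproduce all tuples that contain a given set of $n-1$ points, and choosing these sets is a covering problem. We prove that in the worst case no non-negative factorization does asymptotically better than the best covering.

### 1.1 Previous Work on the Number of Factors

For matrices with a prescribed diagonal, the least number of non-negative symmetric factors is the cp-rank. Drew, Johnson and Loewy [5] obtained lower bounds from triangle-free graphs and conjectured that the maximum is $\lfloor m^2/4\rfloor$. This was disproved in [1]. The combinatorial counterpart is the covering theorem of Erdős, Goodman and Pósa [6], which Lehel [9] extended to hypergraphs. Our Proposition 2 is a short consequence of Lehel's theorem. A tropical version of the matrix problem with a free diagonal is the star tree rank of Cartwright and Chan [3].

For non-symmetric tensors, Qi, Comon and Lim [14] showed that the typical non-negative ranks of $m\times m\times m$ arrays range up to $m^2$, the cost of one term per fiber. The columns described above play the role of fibers. Cao, He, Li and Wang [2] found the order of the worst rank-one approximation ratio of non-negative tensors. Lim and Comon [10] proved that best non-negative approximations exist when all entries are charged. Numerical methods for completely positive tensors with unspecified entries are given in [11].

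For $n\ge3$ and the objective of [17], counting parameters and using one column per tuple place the largest rank between $\binom mn/m$ and $\binom mn$. We know of no earlier determination of this rank or of the worst-case error as a function of $k$. Arguments from zero patterns, as in [5], do not give the error, because an approximation may place weight on the zeros and may build each entry from many small contributions.

### 1.2 Contribution of this Work

Throughout, $n\ge2$ is fixed, $N=\binom mn$ and $M=\binom m{n-1}$. For a family $\mathcal A$ of $(n-1)$-sets, let $U(\mathcal A)$ be the set of *uncovered* tuples, those that contain no member of $\mathcal A$. Put

$$u(k)=\min_{|\mathcal A|\le k}|U(\mathcal A)|.$$

Our main result (Propositions 1 and 5) is that, uniformly in $k$ as $m\to\infty$,

$$\sup_F\ \mathrm{err}_k(F)=\frac{u(k)}N-o(1). \tag{1}$$

The supremum may be taken over all non-negative arrays or only over positive hyper-stochastic ones.

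The lower bound rests on a structural fact (Proposition 4): a non-negative factorization with at most $M$ columns can fit bounded independent noise essentially only on tuples that contain the $n-1$ largest coordinates of some column. The means of the entries are arbitrary, so this applies to noisy versions of any bounded affinity array.

All results concern the objective with every tuple observed. We make no claim about the sampled variant of [17], or that the iteration of [17] attains our upper bounds.

The letters $C,c$ denote positive constants that depend only on $n$ and may change from line to line. From Section 3 on, $m$ is large in terms of $n$.

## 2. FACTORIZATIONS FROM COVERINGS

Let $T$ be the least $k$ with $u(k)=0$. This is a classical Turán number, and $T/M$ converges to a constant $t_n>0$ as $m\to\infty$.

**PROPOSITION 1.** *Every non-zero $F\ge0$ satisfies $\mathrm{err}_k(F)\le u(k)/N$. If all entries of $F$ are positive, then $\mathrm{rank}(F)\le T$.*

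**Proof:** Fix a family $\mathcal A$ and assign each covered tuple to one member of $\mathcal A$ that it contains. Let $0\le y\le F$ be an array that vanishes on $U(\mathcal A)$. For each $A\in\mathcal A$ form a column with value $L$ on $A$, value $y_{A\cup\{z\}}/L^{n-1}$ at each $z$ such that $A\cup\{z\}$ is assigned to $A$, and zero elsewhere.

This column contributes $O(L^{-n(j-1)})$ to a tuple with $j$ points outside $A$. For $j=1$ it contributes exactly $y_e$ if $e$ is assigned to $A$, and zero otherwise. Hence

$$Y(G)=y+R_L(y),$$

where $R_L$ is continuous, non-negative, and $O(L^{-n})$ uniformly in $y$.

Take $y=F$ on the covered tuples and let $L\to\infty$. The squared error tends to $\sum_{e\in U(\mathcal A)}F_e^2$. If $\mathcal A$ is an optimal family with the points permuted at random, this sum has mean $\|F\|^2u(k)/N$. This proves the first claim.

For the second, take $|\mathcal A|=T$ with $U(\mathcal A)=\emptyset$. For large $L$ the map $y\mapsto F-R_L(y)$ sends the box $0\le y\le F$ into itself. By Brouwer's theorem it has a fixed point, and there $Y(G)=F$. □

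Zeros in $F$ make exact factorization much more expensive. A *simplex* is the set of all $n+1$ tuples on some $n+1$ points. Let $\mathrm{ex}(m,n)$ be the largest size of a set of tuples that contains no simplex.

**PROPOSITION 2.** *The maximum of $\mathrm{rank}(F)$ over all $F\ge0$ is exactly $\mathrm{ex}(m,n)$, and $\mathrm{ex}(m,n)\ge N/2$.*

**Proof:** If the support of $F$ contains no simplex, then each column of an exact factorization has at most $n$ non-zero entries. One column per tuple of the support is then needed, which gives the lower bound on the maximum.

Next, any set of tuples can be made simplex-free by deleting at most half of it. Color the points with two colors at random, and delete a tuple if its two smallest points have the same color. Among the three smallest points of a simplex two have the same color, and the tuple omitting the third is deleted. In particular $\mathrm{ex}(m,n)\ge N/2$.

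Let $H$ be the support of $F$. By Lehel's theorem [9], $H$ is a union of at most $\mathrm{ex}(m,n)$ simplices and single tuples. We include a proof. Form a graph on $H$ by joining two tuples that lie in a common simplex contained in $H$. A maximum matching, of size $\nu$, gives a cover by $|H|-\nu$ pieces. By the Tutte–Berge formula there is a set $X\subseteq H$ with

$$\nu=|X|+\sum_D\lfloor|D|/2\rfloor,$$

where $D$ runs over the components left after removing $X$. A simplex in $H\setminus X$ lies within one component. Deleting $X$ and at most half of each component therefore leaves a simplex-free set of size at least $|H|-\nu$. Thus $|H|-\nu\le\mathrm{ex}(m,n)$.

Split each $F_e$ equally among the pieces that contain $e$. A single tuple needs one column. So does a simplex: if the tuple omitting $i$ has weight $w_i>0$, take $g_i=(\prod_jw_j)^{1/n}/w_i$ on its points and zero elsewhere. □

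## 3. THE LOWER BOUND

The *head* $A(\mathbf g)$ of a column is the set of its $n-1$ largest coordinates, with ties broken by index. Let $U(G)$ be the set of tuples that contain the head of no column. Then $|U(G)|\ge u(k)$. Removing from each term the tuples that contain its own head gives the array

$$Y'(G)_e=\sum_{r:\ A(\mathbf g_r)\not\subset e}\mathbf g_r^e .$$

We have $0\le Y'(G)\le Y(G)$, and the two arrays agree on $U(G)$. Since the rank-one terms have non-negative inner products, we also have

$$\sum_r\|\mathbf g_r^{\otimes n}\|\le\sqrt k\,\|Y(G)\|,\qquad \sum_r\|\mathbf g_r^{\otimes n}\|_1=\|Y(G)\|_1\le\sqrt N\,\|Y(G)\|. \tag{2}$$

The main step is that $Y'(G)$ cannot correlate with noise, even when $G$ has more parameters than there are tuples. Set

$$\gamma=m^{-1/(4n+2)}\sqrt{\ln m}.$$

**PROPOSITION 3.** *Let $Z$ have independent mean-zero entries in $[-1,1]$. With probability at least $1-1/m$, every $G\ge0$ with at most $M$ columns satisfies*

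$$|\langle Z,Y'(G)\rangle|\le C\gamma\sqrt N\,\|Y(G)\|.$$

**Proof:** See Appendix A. □

We need this estimate with the sum restricted to $U(G)$, a set that may depend on the noise. The probability $1-1/m$ is too weak for a union bound over all such sets, so we amplify it with Talagrand's inequality [18]. It states that if $\Phi$ is a convex $\ell$-Lipschitz function of independent variables in $[-1,1]$, then

$$P(|\Phi-\mathrm{median}\,\Phi|\ge t)\le4e^{-t^2/(16\ell^2)}.$$

**PROPOSITION 4.** *Let $F$ have independent entries in $[0,1]$, with arbitrary means and with variances at least $\sigma^2$. With probability $1-o(1)$, every $G\ge0$ with at most $M$ columns satisfies*

$$\|F-Y(G)\|^2\ge\sigma^2|U(G)|-C\gamma N.$$

**Proof:** If $\|Y(G)\|>2\sqrt N$, the left side exceeds $N$ and the claim holds. Let $\mathcal G$ be the set of the remaining matrices. Write $F=\mu+Z$ with $\mu=\mathbb EF$.

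For a fixed family $\mathcal A$ define

$$\Phi_{\mathcal A}(Z)=\sup_{G\in\mathcal G}\ \sum_{e\in U(\mathcal A)}Z_e\,Y'(G)_e .$$

This function is convex and $2\sqrt N$-Lipschitz. Apply Proposition 3 to $Z$ with the entries outside $U(\mathcal A)$ set to zero. It shows that the median of $\Phi_{\mathcal A}$ is at most $C\gamma N$. By Talagrand's inequality, with a larger $C$,

$$\Phi_{\mathcal A}(Z)\le C\gamma N \tag{3}$$

except with probability $4e^{-\gamma^2N/64}$. By Hoeffding's inequality,

$$\sum_{e\in U(\mathcal A)}(F_e^2-\mu_e^2)\ge\sigma^2|U(\mathcal A)|-\gamma N \tag{4}$$

except with probability $e^{-2\gamma^2N}$. There are $2^M$ families and $\gamma^2N/M\to\infty$. So with probability $1-o(1)$, both (3) and (4) hold for all families at once.

Given $G\in\mathcal G$, let $\mathcal A$ be its family of heads and write $Y=Y(G)$. For each tuple,

$$(F_e-Y_e)^2\ge Z_e^2+2Z_e(\mu_e-Y_e)=F_e^2-\mu_e^2-2Z_eY_e .$$

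Sum over $U(G)=U(\mathcal A)$, where $Y=Y'(G)$, and apply (3) and (4). □

To match Proposition 1 we need an array whose squared norm is almost all variance. A moderately sparse random hypergraph has this property.

It can be made hyper-stochastic by a small correction. Let $H\ge0$ be non-zero, with marginals $d_i$ and largest marginal $d$, and set

$$F_e=H_e+\sum_{i\in e}a_i,\qquad a_i=\frac{2d-d_i}{\binom{m-2}{n-1}} . \tag{5}$$

The $i$'th marginal of $F$ is

$$d_i+\binom{m-2}{n-1}a_i+\binom{m-2}{n-2}\sum_ja_j,$$

which does not depend on $i$. Thus $F$ is positive and hyper-stochastic, and $0<F_e-H_e\le Cd/m^{n-1}$.

**PROPOSITION 5.** *For every large $m$ there is a positive hyper-stochastic array $F$ such that, for all $k$,*

$$\mathrm{err}_k(F)\ge\frac{u(k)}N-C\gamma^{1/3}.$$

**Proof:** We may assume $k\le M$, since otherwise $u(k)=0$. Let $H$ have independent entries equal to $1$ with probability $\rho=\gamma^{2/3}$ and to $0$ otherwise. With probability $1-o(1)$ the following all hold:

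- the conclusion of Proposition 4, with $\sigma^2=\rho(1-\rho)$;
- $\big|\|H\|^2-\rho N\big|\le\rho^2N$, by Chebyshev's inequality;
- all marginals are at most $C\rho m^{n-1}$, by Chernoff's bound.

For such an $H$,

$$\mathrm{err}_k(H)\ge\frac{\rho(1-\rho)u(k)-C\gamma N}{\rho(1+\rho)N}\ge\frac{u(k)}N-2\rho-\frac{C\gamma}\rho .$$

Define $F$ by (5). Then $\|F-H\|\le C\rho\sqrt N\le C\sqrt\rho\,\|H\|$. The distance to the set of arrays $Y(G)$ is 1-Lipschitz, and $\mathrm{err}_k\le1$. So replacing $H$ by $F$ changes $\mathrm{err}_k$ by at most $C\sqrt\rho$. Finally, $\sqrt\rho=\gamma/\rho=\gamma^{1/3}$. □

Propositions 1 and 5 together prove (1).

### 3.1 Few Clusters

For $k=o(m^{n-1})$, equation (1) says only that the worst-case error tends to 1. The informative quantity in this range is the explained fraction $1-\mathrm{err}_k$.

**PROPOSITION 6.** *Let $1\le k\le M$ and put*

$$w=\sqrt{\frac k{m^n}}+\frac k{m^{n-1}}.$$

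*Every non-zero $F\ge0$ has $1-\mathrm{err}_k(F)\ge cw$. Some positive hyper-stochastic $F$ has $1-\mathrm{err}_k(F)\le Cw(\ln m)^{n+1}$.*

**Proof:** See Appendix B. □

The growth changes from square root to linear at $k=m^{n-2}$. At $k=1$ the exponent agrees with the one found in [2] for ordinary non-negative tensors.

### 3.2 Summary: the Number of Clusters Needed

The supersaturation theorem of Erdős and Simonovits [7] states that for each fixed $\alpha<t_n$, the ratio $u(\lfloor\alpha M\rfloor)/N$ stays bounded away from zero. Conversely, removing one set from a family uncovers at most $m$ tuples, so the ratio tends to zero when $\alpha\ge t_n$.

Call an array *noisy* if it is as in Proposition 4 with $\sigma>0$ fixed. Our results then give the following.

1. **Approximate fit.** Let $k=\lfloor\alpha M\rfloor$. If $\alpha\ge t_n$, the error tends to zero uniformly over all arrays. If $\alpha<t_n$, it stays bounded away from zero for the array of Proposition 5, and with high probability for any noisy array.
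2. **Exact fit of positive arrays.** The largest rank is $(t_n+o(1))M$. The array of Proposition 5 has rank $(t_n+o(1))M$, and with high probability so does any positive noisy array.
3. **Exact fit with zeros allowed.** The largest rank is $\mathrm{ex}(m,n)$, which is greater by a factor of order $m$. For an array of this rank and $T\le k<\mathrm{ex}(m,n)$, the SNTF objective has infimum zero and no minimizer.

These thresholds are created by ignoring repeated indices. When those entries are charged, no number of columns fits a noisy array, as shown at the end of Appendix A.

## 4. EXAMPLES

We evaluate (1) for small degrees, with $k=\lfloor\alpha M\rfloor$, $0<\alpha\le1$ and $m\to\infty$. The number of parameters $mk$ matches the number of entries $N$ at $\alpha=1/n$.

For pairwise affinities, $u(k)=\binom{m-k}2$. The worst-case error tends to $(1-\alpha)^2$, so the construction in the introduction is asymptotically optimal.

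For triples, $u(k)$ is the least number of triangles in a graph with $\binom m2-k$ edges. Razborov [15] proved that this number is asymptotically attained by a complete multipartite graph whose parts are equal except for one smaller part. Explicitly, choose an integer $q\ge1$ with $1/(q+1)\le\alpha\le1/q$ and set

$$x=\frac1{q+1}\left(1+\sqrt{\frac{(q+1)\alpha-1}{q}}\right).$$

The worst-case error of 3-way SNTF then tends to

$$1-3\alpha+2\left(qx^3+(1-qx)^3\right).$$

The curve consists of infinitely many arcs, which meet at the points $\alpha=1/q$. Some values are:

| Columns $k$ | $m^2/20$ | $m^2/10$ | $m^2/8$ | $m^2/6$ | $m^2/4$ |
|---|---|---|---|---|---|
| Parameters per entry | 0.3 | 0.6 | 0.75 | 1 | 1.5 |
| Limiting worst-case error | 18/25 | 12/25 | 3/8 | 2/9 | 0 |

Proposition 4 also describes the factorizations at the threshold. Suppose that $(1+o(1))m^2/4$ columns fit a noisy 3-way array with relative error $o(1)$. With high probability, the pairs that are not heads then form a graph with at least $(1/4-o(1))m^2$ edges and $o(m^3)$ triangles. Such a graph differs in $o(m^2)$ edges from a balanced complete bipartite graph (see [13]). The heads therefore split the points into two nearly equal groups, even when the affinities are identically distributed and contain no clusters.

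For quadruples, the degree used for face images in [17], $1-t_4$ is the Turán density of the tetrahedron. Turán's construction and the flag-algebra bound of [16] give $0.438\le t_4\le4/9$. Turán's tetrahedron conjecture is thus equivalent to the statement that the largest rank of a positive hyper-stochastic 4-way array is $(2/27+o(1))m^3$.

For general $n$, de Caen [4] and Pikhurko [12] give $1/(n-1)\le t_n\le6.239/n$. At every degree, the number of columns needed for positive arrays asymptotically exceeds the parameter count $N/m$ by a factor between $n/(n-1)$ and $6.239$.

## APPENDIX

## A. PROOF OF THE CORRELATION BOUND

We prove Proposition 3. The idea is that, away from the tuples containing its head, a column is either controlled by a single entry or spread widely enough for the noise to cancel.

**A discrepancy estimate.** Let $\lambda=\sqrt{4n\ln m}$. Take $2\le j\le n$, a set $B$ of $n-j$ points, and a set $S$ disjoint from $B$. By Hoeffding's inequality,

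$$\Big|\sum_{D\subseteq S,\ |D|=j}Z_{B\cup D}\Big|\le\lambda|S|^{(j+1)/2} \tag{6}$$

fails with probability at most $2m^{-2n|S|}$. The sum is empty when $|S|<2$. For each $j$ and each size of $S$ there are at most $m^{n-2+|S|}$ choices of $(B,S)$. So with probability at least $1-1/m$, (6) holds for all $j$, $B$ and $S$. We assume this from now on.

Let $\mathbf x\ge0$ vanish on $B$, with entries at most $b>0$ and sum $s\ge b$. Form a random set $S$ by including each $i$ independently with probability $x_i/b$. Since $\mathbb E|S|=s/b\ge1$, we have $\mathbb E|S|^n\le C(s/b)^n$, and hence $\mathbb E|S|^{(j+1)/2}\le C(s/b)^{(j+1)/2}$. Taking expectations in (6) gives

$$\Big|\sum_{|D|=j}Z_{B\cup D}\,\mathbf x^D\Big|\le C\lambda\,b^j(s/b)^{(j+1)/2}\le C\lambda\,s^j\sqrt{b/s}, \tag{7}$$

where $D$ runs over sets disjoint from $B$.

**One column.** Relabel the points so that $g_1\ge\dots\ge g_m$ and the head is $[n-1]$. If $g_n=0$, then $\mathbf g^{\otimes n}=0$ and the column contributes nothing. Otherwise put

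$$b=g_n,\qquad s=\sum_{i>n}g_i,\qquad P=g_1\cdots g_{n-2},\qquad Q=g_1\cdots g_n,$$

with $P=1$ when $n=2$. Let $\mathbf x$ be $\mathbf g$ with its first $n$ coordinates set to zero. We bound

$$\Delta(\mathbf g)=\Big|\sum_{e\not\supset[n-1]}Z_e\,\mathbf g^e\Big| .$$

Write each tuple in this sum as $B\cup D$, where $B\subseteq[n]$ and $D$ consists of $j$ points outside $[n]$. The case $j=0$ does not occur. If $j=1$, then $B$ omits a point of the head, so $\mathbf g^B\le Pb$. The terms with $j=1$ therefore contribute at most $nPbs$.

Let $R=m^{1/(2n+1)}$, which is at least $2n$ for large $m$.

*Case 1: $s\le Rb$.* The terms with $j=1$ contribute at most $nRPb^2\le nRQ$. For $j\ge2$, each $B$ contributes at most

$$\mathbf g^Bs^j\le R^j\,\mathbf g^Bb^j\le R^nQ.$$

There are at most $2^n$ sets $B$, and $Q$ is an entry of $\mathbf g^{\otimes n}$. Hence

$$\Delta(\mathbf g)\le CR^n\|\mathbf g^{\otimes n}\|. \tag{8}$$

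*Case 2: $s>Rb$.* For $j\le n$,

$$j!\sum_{|D|=j}\mathbf x^D\ge s(s-b)\cdots(s-(j-1)b)\ge(s/2)^j .$$

Consequently $\mathbf g^Bs^j\le C\|\mathbf g^{\otimes n}\|_1$ for every $B\subseteq[n]$ of size $n-j$. By (7), the terms with $j\ge2$ contribute at most $C\lambda R^{-1/2}\|\mathbf g^{\otimes n}\|_1$.

Taking $B=[n-2]$ gives $Ps^2\le C\|\mathbf g^{\otimes n}\|_1$. So the terms with $j=1$ contribute at most $nPs^2/R\le CR^{-1}\|\mathbf g^{\otimes n}\|_1$. Hence

$$\Delta(\mathbf g)\le C\lambda R^{-1/2}\|\mathbf g^{\otimes n}\|_1. \tag{9}$$

**All columns.** Sum (8) and (9) over the columns, using (2) and $k\le M\le CN/m$:

$$|\langle Z,Y'(G)\rangle|\le\sum_r\Delta(\mathbf g_r)\le C\left(R^nm^{-1/2}+\lambda R^{-1/2}\right)\sqrt N\,\|Y(G)\| .$$

Both $R^nm^{-1/2}$ and $R^{-1/2}$ equal $m^{-1/(4n+2)}$, which proves the proposition. □

**Remark (repeated indices charged).** Extend a noisy array $F=\mu+Z$ symmetrically to $[m]^n$, with any values in $[0,1]$ at repeated indices. Let $G\ge0$ have any number of columns and fit at least as well as $G=0$ in the full Frobenius norm. Its full array then has norm at most $2m^{n/2}$. Summing all of its entries, and then only its diagonal entries, gives

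$$\sum_r\|\mathbf g_r\|_1^n\le2m^n,\qquad\sum_r\|\mathbf g_r\|_\infty^n\le2m^{(n+1)/2}.$$

By (7) with $B=\emptyset$ and Hölder's inequality, with high probability

$$|\langle Z,Y(G)\rangle|\le C\lambda\sum_r\|\mathbf g_r\|_1^{n-1/2}\|\mathbf g_r\|_\infty^{1/2}\le C\lambda\,m^{n-(n-1)/(4n)}=o(N).$$

The last step in the proof of Proposition 4, summed over all tuples, now gives $\|F-Y(G)\|^2\ge(\sigma^2-o(1))N$.

## B. PROOF OF THE BOUNDS FOR FEW CLUSTERS

We prove the two parts of Proposition 6.

**The guarantee.** A random family of $k$ sets of size $n-1$ covers each tuple with probability at least $k/M$. By Proposition 1, the explained fraction is at least $k/M$.

For the other term of $w$, scale $F$ so that $\|F\|=1$, and let $a$ be the sum of squares of its $k$ largest entries. Using one column for each of these entries explains the fraction $a$. Suppose $a<\frac12\sqrt{k/N}$. The other entries are at most $\sqrt{a/k}$, and their squares sum to at least $1/2$, so $\|F\|_1\ge\frac12\sqrt{k/a}$. The best constant column then explains

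$$\frac{\|F\|_1^2}N\ge\frac k{4aN}\ge\frac12\sqrt{k/N}.$$

In either case the explained fraction is at least $\frac12\sqrt{k/N}$.

**The example.** We use a simple form of the discrepancy method of Kahn and Szemerédi [8]. Put $L=\ln m$ and

$$\rho=L\min\left\{\sqrt{k/m^n},\ 1/m\right\}.$$

Then $\rho m\le L\le\rho m^{n-1}$. Let $H$ contain each tuple independently with probability $\rho$, and identify $H$ with its indicator array. For disjoint sets $S_1,\dots,S_n$, let $h(S_1,\dots,S_n)$ count the tuples of $H$ with one point in each set, and put $V=\prod_i|S_i|$.

By Chernoff's bound and union bounds, the following hold together with positive probability:

1. $|H|\ge\rho N/2$, and all marginals are at most $C\rho m^{n-1}$.
2. Every $(n-1)$-set lies in at most $CL$ tuples of $H$.
3. $h(S_1,\dots,S_n)\le C(\rho V+L\max_i|S_i|)$ for all disjoint $S_1,\dots,S_n$.

For the third property, note that at most $(m+1)^{ns}$ choices of the sets have largest size $s$.

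If $\max_i|S_i|\le\sqrt V$, we use the third property. Otherwise the other $n-1$ sizes have product at most $\sqrt V$, and we use the second. In both cases

$$h(S_1,\dots,S_n)\le C\left(\rho V+L\sqrt V\right). \tag{10}$$

Fix $\mathbf g\ge0$ and a partition of the points into $n$ parts. Let $\mathbf x_i$ be the restriction of $\mathbf g$ to part $i$, and let $S_i(t)$ be the set where $\mathbf x_i>t$. Then

$$\int_0^\infty|S_i(t)|\,dt=\|\mathbf x_i\|_1,\qquad\int_0^\infty\sqrt{|S_i(t)|}\,dt\le\sqrt{1+L}\,\|\mathbf x_i\|_2 .$$

The second bound follows from Cauchy–Schwarz, because the $j$'th largest coordinate enters the integral with weight $\sqrt j-\sqrt{j-1}\le1/\sqrt j$. Since the parts are disjoint,

$$\prod_i\|\mathbf x_i\|_1\le\|\mathbf g^{\otimes n}\|_1,\qquad\prod_i\|\mathbf x_i\|_2\le\|\mathbf g^{\otimes n}\|.$$

Apply (10) to $S_1(t_1),\dots,S_n(t_n)$, integrate over $t_1,\dots,t_n$, and average over a uniformly random partition. Each tuple meets all parts with probability $n!/n^n$, so

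$$\langle H,\mathbf g^{\otimes n}\rangle\le C\rho\|\mathbf g^{\otimes n}\|_1+CL^{1+n/2}\|\mathbf g^{\otimes n}\| .$$

The array $F$ defined by (5) exceeds $H$ by at most $C\rho$ in each entry. It therefore satisfies the same inequality, and $\|F\|^2\ge\rho N/2$. By (2), every $Y=Y(G)$ with $k$ columns has

$$\langle F,Y\rangle\le C\left(\rho\sqrt N+L^{1+n/2}\sqrt k\right)\|Y\| .$$

For $Y\ne0$ we have $\|F\|^2-\|F-Y\|^2\le\langle F,Y\rangle^2/\|Y\|^2$. It follows that

$$1-\mathrm{err}_k(F)\le C\left(\rho+\frac{L^{n+2}k}{\rho N}\right)\le CL^{n+1}w .\qquad\square$$
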